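\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\PP}{\mathsf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wn}[1]{[\![#1]\!]}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\PN}{$\mathcal{P}_N$}
\newcommand{\PIN}{$\mathcal{P}_\infty$}

\begin{document}

\title{Exchangeable Teams of Diffusions on an Unknown Random Network: Symmetric Decentralized Policies Asymptotically Match a Central Observer}
\author{Claude}
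\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider teams of $N$ controlled diffusions in which, on top of a mean-field interaction, each decision maker (DM) drives the others through unobserved random gains of standard deviation $N^{-1/2}$. At this strength, signaling through the dynamics survives as $N\to\infty$. We assume a finite horizon, unit additive noise, compact actions, bounded Lipschitz coefficients, and signals that depend only on the sender's state and action. The gains are centered, i.i.d.\ across pairs, and satisfy a moment condition. Costs are averaged over the gains, and no convexity is assumed. We prove the following. i) A control problem for one representative DM, with a filtering term and an echo term in its dynamics, is well posed. ii) Its value is the limit of the optimal costs of the $N$-DM teams, whether one controller observes all states or all DMs apply the same privately randomized rule to their own state histories. This is the main result. iii) In a coordination problem with Gaussian gains, correlation $\tau>-1$ between opposite gains, and $N\to\infty$ followed by a long horizon, the team earns the fraction $\sqrt{(1+\tau)/2}$ of what it could earn if it knew the network. Part iii) uses a recent preprint on the Parisi minimizer.
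\end{abstract}

\section{Introduction}

In a stochastic team, several decision makers (DMs) with different observations minimize one cost. When the action of one DM changes what another observes, actions also serve as messages. This is why such teams are hard, already with two DMs \cite{Wit68}. For large teams of identical DMs, one hopes for three simplifications: all DMs can use the same rule, the rule can be found from a problem with one DM, and little is lost by not sharing observations.

Sanjari, Saldi and Y\"uksel \cite{SSY24} pursue this program for controlled diffusions, without imposing symmetry on the policies in advance. They identify coupled dynamics as the case in which DMs have a reason to signal. To treat it, they change measure to independent McKean--Vlasov diffusions and assume that the likelihood ratio tends to one in $L^1$. The coupled and decoupled systems are then asymptotically indistinguishable, so no message gets through in the limit. This leaves open whether the three simplifications hold when messages do get through.

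We show that they do, for dynamics of the form
\begin{align}\label{eq:dyn}
dX^i_t=\Big[b_t(Z^i_t,\mu^N_t)+\frac1{\sqrt N}\sum_{j\ne i}g_{ij}\,q_t(Z^j_t)\Big]dt+dW^i_t,\qquad t\in[0,T].
\end{align}
Here $Z^i_t=(X^i_t,U^i_t)$ is the state and action of DM$^i$, and $\mu^N_t=\frac1N\sum_i\delta_{Z^i_t}$. The gains $g_{ij}$ are centered random variables of unit variance, drawn once and observed by nobody. The team is exchangeable. Each DM feels a force of order one that depends on the signals $q_t(Z^j_t)$ of the others. When $g_{ij}$ and $g_{ji}$ are correlated, this force contains an echo of the DM's own past signals. Even with all states pooled, the problem is one of adaptive control with of order $N^2$ unknown parameters.

For $q=0$ and mean-field costs, the convergence of centralized problems to McKean--Vlasov control is known in great generality \cite{Lac17,DPT22}, including interaction through actions \cite{Dje22}. Distributed and centralized control are compared under convexity in \cite{JL23}. Recent work on teams covers several clusters \cite{BSS26} and a common hidden state \cite{BK26}. These works do not treat unknown couplings of size $N^{-1/2}$.

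For a fixed drift, systems like \eqref{eq:dyn} are the subject of dynamical mean-field theory \cite{SZ82,BG95,BG97}. Universality is proved in \cite{DLZ21}, and \cite{AH26} uses filtering to obtain rates for independent gains. The dynamics of our representative DM are a controlled version of these equations, written in terms of innovations. Those results describe one prescribed local dynamics, and so give no lower bound over centralized policies. Urbani \cite{Urb21} studies, by methods of statistical physics, a control problem whose random couplings are known to the controller.

The closest converse results concern algorithms that multiply vectors by a random matrix in discrete rounds. Gaussian conditioning \cite{Bol14} describes what such an algorithm has learned. Message passing is optimal for estimation among coordinatewise first-order methods \cite{CMW20}. For rotation-invariant problems, adaptive queries can be reduced to block Krylov methods \cite{CDL23}. In our setting the cost is not rotation invariant and the gains need not be Gaussian. Moreover, there are no rounds: a centralized policy may mix all coordinates and switch actions at a rate that grows arbitrarily fast with $N$.

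Our results hold for bounded Lipschitz coefficients, compact actions, and gains that are i.i.d.\ across pairs with a moment condition (Assumptions \ref{a:net} and \ref{a:coef}). The horizon is fixed as $N\to\infty$, and costs are averaged over the gains.
\begin{enumerate}
\item In Theorem \ref{t:wp}, we show that a control problem for one representative DM is well posed. It reduces to McKean--Vlasov control when $q=0$.
\item In Theorem \ref{t:low}, we prove that its value is asymptotically a lower bound for every policy that observes all $N$ states. For Gaussian gains, the bound survives $o(N)$ bits of side information about the network.
\item In Theorem \ref{t:main}, we attain this bound with symmetric, privately randomized policies that use only the DM's own state history. Hence the centralized, decentralized and symmetric values have the same limit.
\item In Theorem \ref{t:ex}, we compute the long-horizon value of a coordination problem with Gaussian gains, using \cite{Che26}. For $-1<\tau<1$, where $\tau=\E[g_{12}g_{21}]$, both signaling and knowledge of the network change the value by an amount of order one, while sharing observations does not.
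\end{enumerate}

\section{Exchangeable Teams with Random Couplings}

\subsection{$N$-DM Teams \PN}

The states take values in $\R^d$ and the actions in $\mathbb U$. The $W^i$ are independent standard Brownian motions. The initial states are i.i.d.\ with law $\mu_0$. Randomization is provided by i.i.d.\ uniform seeds $\theta^{1:N}$ on $[0,1]$. The gains, noises, initial states and seeds are mutually independent.

Let $\lambda$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$, so that a terminal decision and a terminal cost are included. The expected cost of a policy $\pmb\gamma$ is
\begin{align}\label{eq:cost}
J_N(\pmb\gamma)=\E\int\Big[\frac1N\sum_{i}c_t(Z^i_t,\mu^N_t)+\frac1{N^{3/2}}\sum_{i\ne j}g_{ij}\,\ell_t(Z^i_t)\cdot r_t(Z^j_t)\Big]\lambda(dt).
\end{align}
The second term lets the cost depend on the network. It may be zero.

\begin{assumption}\label{a:net}
For each $N$, $g_{ii}=0$, the pairs $(g_{ij},g_{ji})_{i<j}$ are i.i.d., and $(g_{12},g_{21})$ has the same law as $(g_{21},g_{12})$. This law may depend on $N$. For a fixed $\tau\in[-1,1]$ and every $a>0$,
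\[
\E g_{12}=0,\qquad \E g_{12}^2=1,\qquad \E[g_{12}g_{21}]=\tau,\qquad \E\big[|g_{12}|^3e^{ag_{12}^2/N}\big]=o(\sqrt N).
\]
\end{assumption}

The moment condition holds for every fixed sub-Gaussian law. It also holds for an Erd\H{o}s--R\'enyi graph with edge probability $D_N/N$ and random gains $\pm\sqrt{N/D_N}$ on its edges, whenever $D_N\to\infty$.

\begin{assumption}\label{a:coef}
The set $\mathbb U\subset\R^m$ is compact and $\mu_0$ has a finite second moment. The functions $b_t(z,\mu)\in\R^d$, $q_t(z)\in\R^d$, $c_t(z,\mu)\in\R$ and $\ell_t(z),r_t(z)\in\R^p$ are Borel, bounded by $K$, and $K$-Lipschitz in $(z,\mu)$. Measures on $\R^d\times\mathbb U$ carry the Wasserstein distance $\mathcal W_2$.
\end{assumption}

\begin{definition}[Policies]
A policy is given by Borel non-anticipative maps. It is
\begin{itemize}
\item[(i)] \emph{centralized} if $U^i_t=\gamma^i_t(\theta^{1:N},X^{1:N}_{[0,t]})$;
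\item[(ii)] \emph{decentralized} if $U^i_t=\gamma^i_t(\theta^{1:N},X^i_{[0,t]})$;
\item[(iii)] \emph{symmetric} if $U^i_t=\gamma_t(\theta^i,X^i_{[0,t]})$ for one rule $\gamma$.
\end{itemize}
The infima of $J_N$ over these classes are $V_N^{\sf cen}\le V_N^{\sf dec}\le V_N^{\sf sym}$.
\end{definition}

Given the gains, the drift in \eqref{eq:dyn} is bounded. By Girsanov's theorem, every policy therefore has a unique weak solution. We impose no regularity on policies.

\subsection{The Representative-DM Problem \PIN}

Let $\HH$ be the real $L^2$ space of a probability measure. For $\varphi,\psi\in\HH$, the operator $\varphi\otimes\psi$ maps $\chi$ to $\varphi\langle\psi,\chi\rangle$. Operators act on vector-valued functions coordinate by coordinate. For two vector-valued functions of the same dimension, $\varphi\otimes\psi$ and $\langle\varphi,\psi\rangle$ include a sum over coordinates. We write $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and $*$ for the adjoint.

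Take independent $X_0\sim\mu_0$, a uniform seed $\theta$, and a Brownian motion $B$ in $\R^d$. Let $\HH$ be the $L^2$ space that they generate. A \emph{control} is a $\mathbb U$-valued process $U$ that is progressive for the filtration of $(\theta,X_0,B)$. For $Z=(X,U)$ and $q_t=q_t(Z_t)\in\HH^d$, define
\begin{align}\label{eq:ops}
S_t=\int_0^tq_s\otimes q_s\,ds,\qquad f_t=(\Id+S_t)^{-1}q_t,\qquad M_t=\int_0^tdB_s\otimes f_s,\qquad \Phi_t=M_t+\tau M_t^*.
\end{align}
Thus $M_t\chi=\int_0^t\E[f_s\chi]\cdot dB_s$. The state equation and the cost of \PIN\ are
\begin{align}
dX_t&=\big[b_t(Z_t,\mathcal L(Z_t))+\Phi_tq_t\big]dt+dB_t,\label{eq:rep}\\
J_\infty(U)&=\int\Big[\E\,c_t(Z_t,\mathcal L(Z_t))+\big\langle\ell_t(Z_t),\Phi_t\,r_t(Z_t)\big\rangle\Big]\lambda(dt),\label{eq:repcost}
\end{align}
where $\mathcal L$ denotes the law. Put $V_\infty=\inf_UJ_\infty(U)$. The next theorem is proved in Appendix \ref{app:wp}.

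\begin{theorem}\label{t:wp}
Let Assumption \ref{a:coef} hold and let $\tau\in[-1,1]$.
\begin{itemize}
\item[(i)] For every control, \eqref{eq:rep} has a unique adapted solution in $C([0,T];\HH^d)$. Moreover,
\[
|J_\infty(U)-J_\infty(U')|^2\le C\int\|U_t-U'_t\|^2\lambda(dt).
\]
\item[(ii)] For every control there are deterministic $d\times d$ kernels $\kappa$ and $R$, with $\kappa$ bounded and $\sup_t\int_0^t|R(t,s)|^2ds<\infty$, such that
\begin{align}\label{eq:kern}
\Phi_tq_t=\int_0^t\kappa(t,s)\,dB_s+\tau\int_0^tR(t,s)\,q_s\,ds .
\end{align}
\end{itemize}
\end{theorem}

The first term in \eqref{eq:kern} is the DM's running estimate of the random force acting on it. The second is the echo of its own signals, known in spin glass theory as the Onsager term. Both kernels depend on the control, and this is how signaling enters \PIN. If $q=0$, then $\Phi=0$.

\section{Asymptotic Optimality of Symmetric Decentralized Policies}

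We answer two questions.
\begin{itemize}
\item[\bf Q1)] \emph{Can a controller that sees every state, and probes the network adaptively, do better than $V_\infty$ for large $N$?}
\item[\bf Q2)] \emph{Can identical DMs reach $V_\infty$ when each sees only its own state?}
\end{itemize}

\subsection{A Lower Bound for Centralized Policies}

Let $\HH_N$ be $\R^N$ with the inner product $\langle\varphi,\psi\rangle=\frac1N\sum_i\varphi^i\psi^i$. In \PN\ we regard $X_t$, $Z_t$, $b_t$, $q_t$, $c_t$, $\ell_t$ and $r_t$ as functions of the index $i$. Set $G=g/\sqrt N$. Then \eqref{eq:dyn} reads $dX=(b+Gq)dt+dW$, and the integrand of \eqref{eq:cost} is $\langle c_t,1\rangle+\langle\ell_t,Gr_t\rangle$.

Let $\F_t$ be generated by the seeds and all states up to time $t$, and let $\widehat G_t=\E[G\mid\F_t]$. By the innovation theorem \cite{LS01}, the components $B^1,\dots,B^N$ of
\begin{align}\label{eq:innov}
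B_t=X_t-X_0-\int_0^t(b_s+\widehat G_sq_s)\,ds
\end{align}
are independent $\F_t$-Brownian motions. We define $S_t,f_t,M_t,\Phi_t$ on $\HH_N$ by the same formulas \eqref{eq:ops}. In particular, $M_t$ is the matrix with entries $\frac1N\int_0^tf^j_s\cdot dB^i_s$.

We also allow \emph{side information}. This is a random variable $\Xi_N$, given to the controller at time zero and included in $\F_0$, such that $(g,\Xi_N)$ is independent of the noises, seeds and initial states. We write $\mathcal I(g;\Xi_N)$ for the mutual information. The following lemma is proved in Appendix \ref{app:filter}.

\begin{lemma}\label{l:filter}
Under Assumptions \ref{a:net} and \ref{a:coef},
\[
\sup_{t\le T}\E\|\widehat G_t-\Phi_t\|_\HS^2\to0\qquad\text{as }N\to\infty,
\]
uniformly over centralized policies. If the gains are jointly Gaussian, the same holds with side information such that $\mathcal I(g;\Xi_N)=o(N)$.
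\end{lemma}

\begin{theorem}\label{t:low}
Under Assumptions \ref{a:net} and \ref{a:coef}, $\liminf_{N\to\infty}V_N^{\sf cen}\ge V_\infty$. If the gains are jointly Gaussian, this remains true for centralized policies with side information such that $\mathcal I(g;\Xi_N)=o(N)$.
\end{theorem}

The proof is in Appendix \ref{app:low}. By Lemma \ref{l:filter}, every centrally controlled system nearly solves \eqref{eq:rep} on the space $\HH_N$. This does not yet give a control for \PIN. In a fixed outcome, the innovation of a randomly chosen DM takes only $N$ values, and its action may depend on everyone else. Weak limits of the actions do not help either: a rapidly oscillating signal tends weakly to zero, but a receiver who knows the waveform can still decode it.

We therefore freeze one outcome of the $N$-DM system and let the representative DM imitate it. On each short time interval, the representative copies the action of one DM. At the end of the interval, it switches to a DM with a similar past whose latest innovations resemble its own. Similarity is defined by adapted partitions of $\{1,\dots,N\}$ into a bounded number of cells. The switching changes the signals by an amount that need not be small in $L^2$. The change is small in an operator norm, and \eqref{eq:ops} is stable in that norm. The partitions are a causal version of weak regularity \cite{FK99}, and the stepwise coupling is in the spirit of adapted transport \cite{BBBW22}.

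\subsection{Symmetric Policies Attain the Bound}

The following is our main result. It is proved in Appendix \ref{app:main}.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:net} and \ref{a:coef} hold. For every $\varepsilon>0$ there is a rule $\gamma$, independent of $N$, whose symmetric policy satisfies $\lim_{N}J_N(\gamma,\dots,\gamma)\le V_\infty+\varepsilon$. Consequently,
\[
\lim_{N\to\infty}V_N^{\sf cen}=\lim_{N\to\infty}V_N^{\sf dec}=\lim_{N\to\infty}V_N^{\sf sym}=V_\infty .
\]
The limit depends on the law of the gains only through $\tau$.
\end{theorem}

The rule is built from a nearly optimal control of \PIN\ and its kernels $\kappa$ and $R$. Each DM solves a linear Volterra equation along its own path, which removes the estimated force and the echo. It feeds what remains to the control in place of $B$. No DM estimates an individual gain.

\section{A Coordination Team: the Value of Signaling and of Knowing the Network}

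Let $d=1$, $X^i_0=0$ and $U^i_t=(u^i_t,\sigma^i_t)\in[-1,1]\times\{-1,1\}$. Write $\sigma^i=\sigma^i_T$, and let the gains be jointly Gaussian. The problem is
\begin{align}\label{eq:ex}
dX^i_t=\frac1{\sqrt N}\sum_{j\ne i}g_{ij}u^j_t\,dt+dW^i_t,\qquad\text{maximize}\quad \E\Big[N^{-3/2}\sum_{i\ne j}g_{ij}\sigma^i\sigma^j\Big].
\end{align}
The DMs send bounded signals for a time $T$ and then each chooses a side. This is \PN\ with $b=c=0$, $q=u$, $r_t=\sigma$ and $\ell_t=-\sigma1_{\{t=T\}}$. Replacing the gains by their mean would give reward zero.

Let $\mathsf P_*$ be the ground state constant of the Sherrington--Kirkpatrick model. It is the limit of $\E\max_\sigma N^{-3/2}\sum_{i<j}h_{ij}\sigma^i\sigma^j$ for i.i.d.\ standard Gaussian $h_{ij}$. Numerically $\mathsf P_*\approx0.763$, and $\mathsf P_*>1/2$ is proved in \cite{ALR87}. The next theorem is proved in Appendix \ref{app:ex}.

\begin{theorem}\label{t:ex}
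Consider \eqref{eq:ex} with jointly Gaussian gains satisfying Assumption \ref{a:net}.
\begin{itemize}
\item[(i)] The optimal centralized, decentralized and symmetric rewards all converge to $(1+\tau)v(T)$, where $v$ does not depend on $\tau$ and
\[
\mathsf P_*-9\,T^{-1/3}\le v(T)\le\mathsf P_* .
\]
\item[(ii)] If the signals $u^i_t$ depend only on time and the seeds, the limit superior of the reward is at most $(1+\tau)/2$, even with centralized terminal decisions.
\item[(iii)] If the gains are known, the optimal reward converges to $\sqrt{2(1+\tau)}\,\mathsf P_*$.
\end{itemize}
\end{theorem}

For $\tau>-1$ and large $T$, parts (i) and (ii) show that nearly optimal DMs must make their signals depend on what they have observed. The ratio of (i) to (iii) tends to $\sqrt{(1+\tau)/2}$ as $T\to\infty$. By Theorem \ref{t:low}, $o(N)$ bits about the network do not reduce this gap. On the other hand, $N$ bits close it, since they can name a maximizing $\sigma$.

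The control behind the lower bound in (i) is a noisy continuous-time form of incremental message passing \cite{Mon19,EMS21}. That bound uses the full support theorem in the preprint \cite{Che26}, which builds on \cite{Lop26}. Theorems \ref{t:wp}--\ref{t:main} do not depend on it.

\section{Conclusion}

For the teams \eqref{eq:dyn}--\eqref{eq:cost} under Assumptions \ref{a:net} and \ref{a:coef}, signaling can keep a value of order one as the population grows. Even so, one local rule obtained from a representative DM is asymptotically as good as central control based on all states. We have not proved a rate of convergence, or that the infimum in \PIN\ is attained. Our model also excludes common noise, signals that depend on the receiver's state or action, and the state-dependent diffusion coefficients allowed in \cite{SSY24}.

\appendix

\section{Proof of Theorem \ref{t:wp}}\label{app:wp}

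Unless stated otherwise, $C$ depends only on $T$, $K$ and the dimensions $d,m,p$. For a function $\psi$ on $[0,T]$ with values in a power of $\HH$, define the seminorm
\[
\wn{\psi}_t^2=\sup_{\chi\in\HH,\ \|\chi\|=1}\int_0^t|\langle\psi_s,\chi\rangle|^2ds=\Big\|\int_0^t\psi_s\otimes\psi_s\,ds\Big\|_\op,\qquad \wn\psi=\wn\psi_T .
\]
We have $\wn\psi_t^2\le\int_0^t\|\psi_s\|^2ds$ and $\|\int_0^t\psi_sds\|\le C\wn\psi_t$.

\begin{lemma}\label{l:det}
On any probability space, let $q,q'$ be measurable $\R^d$-valued processes bounded by $K$. Define $S,f$ and $S',f'$ by \eqref{eq:ops}. Then $\|f_t\|\le K$, $|f_t|\le K+TK^3$ pointwise, and
\begin{gather}
\int_0^tf_s\otimes f_s\,ds=\Id-(\Id+S_t)^{-1},\label{eq:ff}\\
\|f_t-f'_t\|\le\|q_t-q'_t\|+C\int_0^t\|q_s-q'_s\|ds,\qquad \wn{f-f'}_t\le C\wn{q-q'}_t.\label{eq:flip}
\end{gather}
\end{lemma}

\begin{proof}
The first bound holds because $S_t\ge0$. The second follows from
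\begin{align}\label{eq:fq}
f_t=q_t-S_tf_t=q_t-\int_0^t\E[f_tq_s^{\top}]\,q_s\,ds .
\end{align}
Differentiating $(\Id+S_t)^{-1}$ gives \eqref{eq:ff}. Put $\psi=q-q'$. Then
\[
f_s-f'_s=(\Id+S_s)^{-1}\psi_s+(\Id+S_s)^{-1}(S'_s-S_s)f'_s .
\]
The norm $\|S_s-S'_s\|_\op$ is at most $2K\int_0^s\|\psi_v\|dv$, and also at most $2K\sqrt T\wn\psi_s$. This gives the first part of \eqref{eq:flip}. For the second, \eqref{eq:ff} yields
\[
\langle(\Id+S_s)^{-1}\psi_s,\chi\rangle=\langle\psi_s,\chi\rangle-\sum_{a=1}^d\int_0^s\langle f^a_v,\chi\rangle\langle\psi_s,f^a_v\rangle\,dv ,
\]
where $a$ indexes coordinates. For $\|\chi\|=1$, Minkowski's inequality bounds the $L^2([0,t],ds)$ norm of this expression by $(1+TK^2)\wn\psi_t$.
\end{proof}

\noindent\emph{Part (i).} On the space of \PIN, It\^o's isometry gives
\begin{align}\label{eq:iso}
\Big\|\int_0^tdB_s\otimes\psi_s\Big\|_\op=\wn\psi_t,\qquad\Big\|\int_0^tdB_s\otimes\psi_s\Big\|_\HS^2=\int_0^t\|\psi_s\|^2ds .
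\end{align}
Together with \eqref{eq:ff}, this shows that
\begin{align}\label{eq:Phi}
\|\Phi_t\|_\op\le2,\qquad\|\Phi_t-\Phi_s\|_\HS\le2K|t-s|^{1/2}.
\end{align}
For two adapted processes $Z,Z'$, \eqref{eq:flip} and \eqref{eq:iso} give $\|\Phi_t-\Phi'_t\|_\HS^2\le C\int_0^t\|Z_s-Z_s'\|^2ds$. The corresponding drifts $D,D'$ in \eqref{eq:rep} therefore satisfy
\[
\|D_t-D'_t\|^2\le C\|Z_t-Z'_t\|^2+C\int_0^t\|Z_s-Z'_s\|^2ds .
\]
The same bound holds for the squared difference of the integrands in \eqref{eq:repcost}. By \eqref{eq:fq}, $f$ is adapted. Hence the ranges of $M_t$ and $M_t^*$ consist of variables known at time $t$, and $D$ is adapted. Picard iteration and Gronwall's lemma prove (i).

\medskip\noindent\emph{Part (ii).} We have $M_tq_t=\int_0^t\kappa(t,s)dB_s$ with $\kappa(t,s)=\E[q_tf_s^\top]$. For $\chi\in\HH$, define $\Pi\chi\in L^2([0,T];\R^d)$ by $\E[\chi\int a\cdot dB]=\int a\cdot\Pi\chi\,ds$ for all deterministic $a\in L^2$. Then $\Pi$ is a contraction, and
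\begin{align}\label{eq:adj}
M_t^*\chi=\int_0^tf_s\cdot(\Pi\chi)_s\,ds .
\end{align}
Apply this to the coordinates of $q_t$ and substitute \eqref{eq:fq} for $f_s$. This gives $R$. \qed

\section{Proof of Lemma \ref{l:filter}}\label{app:filter}

Let $\Lambda(A)=A+\tau A^*$. On matrices with the Hilbert--Schmidt inner product, $\Lambda$ is self-adjoint and $0\le\Lambda\le2$. Put
\[
Y_t=\int_0^tdW_s\otimes q_s,\qquad\widehat Y_t=\E[Y_t\mid\F_t],\qquad e_t=\widehat G_t-\Lambda(\widehat Y_t).
\]
Since $Y_t=\int_0^t(dX_s-b_sds)\otimes q_s-GS_t$, \eqref{eq:innov} gives
\begin{align}\label{eq:Yhat}
\widehat Y_t=\int_0^tdB_s\otimes q_s-\int_0^t(\widehat G_t-\widehat G_s)\,dS_s .
\end{align}
Steps 1 and 2 show that $\E\|e_t\|_\HS^2\to0$, uniformly in $t$ and the policy. Each diagonal entry of $e_t$ has second moment at most $C/N^2$, so only the other entries matter.

\medskip\noindent\emph{Step 1: no side information.} We use an approximate Gaussian integration by parts, as is usual in universality proofs \cite{CH06}. Fix $i\ne j$, and let $\nu$ be the law of $\xi=(g_{ij},g_{ji})$ and $\Sigma$ its covariance matrix. By Assumption \ref{a:net},
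\[
\varrho_N=1+\nu\big[|\xi|^3\exp(2TK^2|\xi|^2/N)\big]=o(\sqrt N).
\]
Let $\mathbb P^0$ be the law obtained with the same policy when the two terms containing $\xi$ are deleted from the drift. Let $W^0$ be its driving noise, and set
\[
y_t=\Big(\int_0^tq^j_s\cdot dW^{0,i}_s,\ \int_0^tq^i_s\cdot dW^{0,j}_s\Big).
\]
Under $\mathbb P^0$, the two coordinates are orthogonal martingales with quadratic variations at most $TK^2$. Let $\mathcal C_t$ be generated by $\F_t$ and the other gains. Then $y_t$ is $\mathcal C_t$-measurable, and $\xi$ is independent of $\mathcal C_t$ under $\mathbb P^0$. The density of the true law with respect to $\mathbb P^0$ up to time $t$ is the stochastic exponential $L_t(\xi)$ of $N^{-1/2}\xi\cdot y$. By Bayes' formula,
\begin{gather*}
\E[\sqrt N\xi-\Sigma y_t\mid\mathcal C_t]=H/\nu[L_t],\\
H=\sqrt N\,\nu\big[\xi\,(L_t-1-N^{-1/2}\xi\cdot y_t)\big]-\Sigma y_t\,\nu[L_t-1].
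\end{gather*}
Jensen's inequality gives $\nu[L_t]\ge e^{-TK^2/N}$. So the second moment of $H/\nu[L_t]$ under the true law is $\E^0[|H|^2/\nu[L_t]]\le C\,\E^0|H|^2$.

For fixed $\xi$, put $h=TK^2|\xi|^2/N$. Under $\mathbb P^0$ we have $\|L_s\|_{L^4}\le e^{3h/2}$. From $dL=N^{-1/2}L\,\xi\cdot dy$ and the Burkholder--Davis--Gundy inequality,
\[
\|L_t-1\|_{L^4}\le C\sqrt h\,e^{3h/2},\qquad\|L_t-1-N^{-1/2}\xi\cdot y_t\|_{L^2}\le Ch\,e^{3h/2}.
\]
Minkowski's inequality now gives $\|H\|_{L^2(\mathbb P^0)}\le C\varrho_N/\sqrt N$. Replacing $W^0$ by $W$ changes $y_t$ by at most $TK^2|\xi|/\sqrt N$. After this replacement, the first coordinate of $\sqrt N\xi-\Sigma y_t$ is $N(G-\Lambda(Y_t))_{ij}$. Conditioning on $\F_t$ and summing over $i,j$, we get $\E\|e_t\|_\HS^2\le C\varrho_N^2/N\to0$.

\medskip\noindent\emph{Step 2: Gaussian gains with side information.} Let $\widetilde{\mathbb P}$ be the law obtained with the same policy when $g$ and $\Xi_N$ are made independent. The relative entropy of the true law with respect to $\widetilde{\mathbb P}$ is $\mathcal I(g;\Xi_N)$.

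The log-likelihood of the states is a concave quadratic function of $g$, with partial derivatives $\sqrt N(Y_t)_{ij}$. Hence, under $\widetilde{\mathbb P}$, the law of $g$ given $\F_t$ is Gaussian with covariance at most $2\,\Id$. Let $\widetilde G_t$ be the corresponding mean of $G$. Gaussian integration by parts shows that, off the diagonal,
\[
\widetilde G_t=\Lambda\big(\widehat Y_t+(\widehat G_t-\widetilde G_t)S_t\big).
\]
The off-diagonal part of $e_t$ thus has norm at most $C\|\widehat G_t-\widetilde G_t\|_\HS$. If a law has relative entropy $h$ with respect to a Gaussian of covariance at most $2\,\Id$, the squared distance between the two means is at most $4h$. By the chain rule for relative entropy, $\E\|\widehat G_t-\widetilde G_t\|_\HS^2\le4\,\mathcal I(g;\Xi_N)/N\to0$.

\medskip\noindent\emph{Step 3: comparison with $\Phi$.} Integration by parts gives
\[
\int_0^t(M_t-M_s)\,dS_s=\int_0^tdB_s\otimes S_sf_s,\qquad\int_0^t(M_t-M_s)^*dS_s=\int_0^tf_s\otimes(S_s\,dB_s).
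\]
The last integral has mean squared Hilbert--Schmidt norm $N^{-1}\E\int_0^t\|f_s\|^2\|S_s\|_\HS^2ds\le C/N$. Since $q-Sf=f$, we obtain
\[
\Phi_t=\Lambda\Big(\int_0^tdB_s\otimes q_s-\int_0^t(\Phi_t-\Phi_s)\,dS_s\Big)+e'_t,\qquad\E\|e'_t\|_\HS^2\le C/N .
\]
By \eqref{eq:Yhat}, the difference $\Delta_t=\widehat G_t-\Phi_t$ satisfies
\[
\Delta_t+\Lambda(\Delta_tS_t)=\Lambda\Big(\int_0^t\Delta_s\,dS_s\Big)+e_t-e'_t .
\]
Let $\mathbf S$ be right multiplication by $S_t$, so that $0\le\mathbf S\le TK^2$. Then
\[
(\Id+\Lambda\mathbf S)^{-1}=\Id-\Lambda^{1/2}(\Id+\Lambda^{1/2}\mathbf S\Lambda^{1/2})^{-1}\Lambda^{1/2}\mathbf S
\]
has norm at most $1+2TK^2$. Therefore $\|\Delta_t\|_\HS\le C\int_0^t\|\Delta_s\|_\HS\,ds+C\|e_t-e'_t\|_\HS$. Gronwall's lemma completes the proof. \qed

\section{Proof of Theorem \ref{t:low}}\label{app:low}

We first record a finite-$N$ version of \eqref{eq:iso}.

\begin{lemma}\label{l:iso}
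Let $\psi$ be an $\F_t$-progressive process in $\HH_N^d$ with $\|\psi_s\|\le C$, and let $M^\psi_t=\int_0^tdB_s\otimes\psi_s$. Then $\E\|M^\psi_t\|_\HS^2=\E\int_0^t\|\psi_s\|^2ds$, and
\[
\E\Big\|(M^\psi_t)^*M^\psi_t-\int_0^t\psi_s\otimes\psi_s\,ds\Big\|_\HS^2\le \frac CN .
\]
In particular, $\|M^\psi_t\|_\op^2$ is at most $\wn\psi_t^2$ plus a variable of $L^2$ norm at most $CN^{-1/2}$.
\end{lemma}

\begin{proof}
The first claim is It\^o's isometry. Put $m^i_t=\int_0^t\psi_s\cdot dB^i_s\in\HH_N$. Then $(M^\psi_t)^*M^\psi_t=\frac1N\sum_im^i_t\otimes m^i_t$. By It\^o's formula, $m^i_t\otimes m^i_t-\int_0^t\psi_s\otimes\psi_sds$ is a stochastic integral against $B^i$ with bounded second moment. These $N$ integrals are orthogonal.
\end{proof}

Fix a centralized policy for each $N$. Fix an integer $n$, and put $\delta=T/n$, $t_k=k\delta$, $\T_k=[t_k,t_{k+1})$ and $\eta=n^{-2}$. The constants $C$ do not depend on $n$. The notation $o(1)$ refers to $N\to\infty$ with $n$ fixed.

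Call a nonnegative process $\ee_t$ of the $N$-DM system \emph{small} if $\sup_t\E\,\ee_t^2\le C\sqrt\delta+o(1)$. The $L^2(dt)$ norm of a small process is small. Below, $\ee_t$ denotes a small process that may change from line to line.

\medskip\noindent\emph{Step 1: adapted partitions.} Let $\varphi_t=(b_t,q_t,f_t,\ell_t,r_t)$. Its entries are bounded by $C$, by Lemma \ref{l:det}. We construct successively finer partitions $\mathcal A_0,\dots,\mathcal A_n$ of $\{1,\dots,N\}$. The partition $\mathcal A_k$ is $\F_{t_k}$-measurable and has $L_k$ numbered cells, some possibly empty. The number $L_k$ is deterministic and independent of $N$.

Let $\PP_k$ be the projection in $\HH_N$ that averages over the cells of $\mathcal A_k$. For $s\in\T_k$, put $\varphi^\flat_s=\PP_k\varphi_s$. Let $a_s$ be the $(d+L_k)\times d$ matrix formed by the $d\times d$ identity and the rows $f_s^\flat(A)^\top$, $A\in\mathcal A_k$, with zero rows for empty cells. Define
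\[
\xi^i_k=\int_{\T_k}a_s\,dB^i_s,\qquad\Gamma_k=\int_{\T_k}a_sa_s^\top ds .
\]
The integrand $a_s$ is the same for all $i$. We require
\begin{align}\label{eq:part}
\E\|(\Id-\PP_k)X_{t_k}\|^2\le\eta^2+o(1),\quad\ \E\|(\Id-\PP_{k+1})\xi_k\|^2\le\eta^2,\quad\ \wn{1_{\T_k}(\Id-\PP_{k+1})\varphi}\le\eta .
\end{align}

Each entry of $N\Phi_t$ is bounded in $L^4$, and hence so is $(\Phi_tq_t)^i$. By \eqref{eq:innov} and Lemma \ref{l:filter}, $X_t$ is the sum of $X_0$, a vector whose entries are bounded in $L^4$, and a vector of mean squared norm $o(1)$. Cut a large box in $\R^d$ into small cubes. Sort the DMs according to which cube, or the exterior, contains $X^i_{t_k}$. This gives the first requirement. The second follows in the same way, since the fourth moments of $\xi^i_k$ are bounded independently of $N$.

For the third, consider $Q=\int_{\T_k}\varphi_s\otimes\varphi_s\,ds$. For a constant $C_0$, its trace is at most $C_0$, and it maps unit vectors to vectors with entries bounded by $C_0$. So at most $2C_0/\eta^2$ eigenvalues exceed $\eta^2/2$, and their unit eigenvectors have entries bounded by $2C_0/\eta^2$. Choose these eigenvectors measurably. Split the cells so that each eigenvector oscillates by at most $\eta/\sqrt{2C_0}$ on every cell. Then $\|(\Id-\PP_{k+1})Q(\Id-\PP_{k+1})\|_\op\le\eta^2$. Each of these refinements multiplies the number of cells by a factor independent of $N$.

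The projections $\PP_{k+1}-\PP_k$ have orthogonal ranges. Hence, for $\|\chi\|=1$,
\[
\sum_k\int_{\T_k}|\langle(\PP_{k+1}-\PP_k)\varphi_s,\chi\rangle|^2ds\le C\delta\sum_k\|(\PP_{k+1}-\PP_k)\chi\|^2\le C\delta .
\]
With \eqref{eq:part}, this gives
\begin{align}\label{eq:flat}
\wn{\varphi-\varphi^\flat}\le C\sqrt\delta+\sqrt n\,\eta\le C\sqrt\delta .
\end{align}
Put $M^\flat_t=\int_0^tdB_s\otimes f^\flat_s$. By \eqref{eq:flat} and Lemma \ref{l:iso}, $\|M_t-M^\flat_t\|_\op$ is small.

\medskip\noindent\emph{Step 2: the innovations in each cell are nearly Gaussian.} Define
\[
w_k^2=\sum_{A\in\mathcal A_k,\,A\neq\emptyset}\frac{|A|}N\,\mathcal W_2^2\Big(\frac1{|A|}\sum_{i\in A}\delta_{\xi^i_k},\ \mathcal N(0,\Gamma_k)\Big).
\]
We claim that $\E w_k^2=o(1)$. For fixed $\zeta\in\R^{d+L_k}$, the processes
\[
\exp\Big(\mathrm i\,\zeta\cdot\int_{t_k}^ta_s\,dB^i_s+\frac12\int_{t_k}^t|a_s^\top\zeta|^2ds\Big),\qquad i=1,\dots,N,
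\]
are bounded orthogonal martingales on $[t_k,t_{k+1}]$. Each cell $A$ is known at time $t_k$, so
\[
\E\Big|\frac1N\sum_{i\in A}\big(e^{\mathrm i\zeta\cdot\xi^i_k}-e^{-\zeta\cdot\Gamma_k\zeta/2}\big)\Big|^2=O(1/N).
\]
The measures $\frac1N\sum_{i\in A}\delta_{\xi^i_k}$ and $\frac{|A|}N\mathcal N(0,\Gamma_k)$ have equal mass, and their fourth moments have expectations bounded in $N$. Pairs of measures with equal mass at most one and fourth moments below a given level form a weakly compact set. The quadratic transport cost is continuous on that set. There, the cost is as small as we wish once the Fourier transforms are close enough at finitely many suitable points. Thus $w_k\to0$ in probability. Since $\E w_k^4$ is bounded in $N$, the claim follows.

\medskip\noindent\emph{Step 3: a control for the representative DM.} Freeze an outcome of the $N$-DM system. All the objects above are now deterministic. We mark the objects of \PIN\ with a superscript $\circ$, and split $\theta^\circ$ into independent uniform seeds $\theta_0,\dots,\theta_n$.

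We construct random labels $i_0,\dots,i_n$ such that $i_k$ is measurable for
\[
\mathcal K_k=\sigma(X^\circ_0,B^\circ_{[0,t_k]},\theta_0,\dots,\theta_k).
\]
Use $\theta_0$ to choose a uniform label $i_0$ so that $(X^\circ_0,X^{i_0}_0)$ is a $\mathcal W_2$-optimal coupling. Given $i_k$, let $A_k$ be its cell in $\mathcal A_k$. The variable $\xi^\circ_k=\int_{\T_k}a_s\,dB^\circ_s$ has law $\mathcal N(0,\Gamma_k)$ and is independent of $\mathcal K_k$. Use it and $\theta_{k+1}$ to choose $i_{k+1}$ so that, given $\mathcal K_k$, the label $i_{k+1}$ is uniform on $A_k$ and $(\xi^\circ_k,\xi_k^{i_{k+1}})$ is optimally coupled. Define
\[
U^\circ_t=U^{i_k}_t\quad(t\in\T_k),\qquad U^\circ_T=U^{i_n}_T .
\]
This is a control for \PIN. Let $X^\circ$ be its state.

By induction, every $i_k$ is uniform on $\{1,\dots,N\}$, and for $l>k$ the label $i_l$ is uniform on $A_k$ given $\mathcal K_k$. Hence $\pi_k\chi=\chi^{i_k}$ defines an isometry $\pi_k:\HH_N\to\HH$. Write $\pi=\pi_n$. Put $\pi_{(t)}=\pi_k$ for $t\in\T_k$, and $\pi_{(T)}=\pi$. Since $i_n\in A_k$, we have $\pi_k\PP_k=\pi\PP_k$.

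For $l>k$,
\[
\E[\pi_l(\Id-\PP_l)\chi\mid\mathcal K_k]=\pi_k\PP_k(\Id-\PP_l)\chi=0 .
\]
So the ranges of the operators $\pi_k(\Id-\PP_k)$ are mutually orthogonal. The calculation before \eqref{eq:flat} gives $\wn{\pi_{(\cdot)}\varphi-\pi\varphi^\flat}\le C\sqrt\delta$. Therefore
\begin{align}\label{eq:relabel}
\wn{\pi_{(\cdot)}\varphi-\pi\varphi}\le C\sqrt\delta .
\end{align}

We also have
\begin{gather*}
\|\xi^\circ_k-\pi\xi_k\|\le w_k+2\|(\Id-\PP_{k+1})\xi_k\|,\\
\|\pi_{(t)}X_t-\pi X_t\|\le2\|(\Id-\PP_k)X_{t_k}\|+2\|X_t-X_{t_k}\|\qquad(t\in\T_k).
\end{gather*}
Recall that $n\eta=1/n$, and that $\xi_k$ contains the increment of $B$ over $\T_k$. By \eqref{eq:part}, Step 2 and the law of large numbers for the initial states,
\begin{align}\label{eq:small}
\sum_k\|\xi^\circ_k-\pi\xi_k\|+\|B^\circ_t-\pi B_t\|+\|\pi_{(t)}X_t-\pi X_t\|+\|X^\circ_0-\pi X_0\|\le\ee_t .
\end{align}

\medskip\noindent\emph{Step 4: comparison of the operators.} Put $\alpha_t=\|X^\circ_t-\pi X_t\|$ and $\bar\alpha_t=(\int_0^t\alpha_s^2ds)^{1/2}$. The variable $\pi_{(t)}Z_t$ has law $\mu^N_t$, and its action coordinate is $U^\circ_t$. By Assumption \ref{a:coef} and \eqref{eq:small},
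\begin{align}\label{eq:coef}
\|h^\circ_t-\pi_{(t)}h_t\|\le C\alpha_t+\ee_t\qquad\text{for }h=b,q,c,\ell,r .
\end{align}
With \eqref{eq:relabel}, this gives $\wn{q^\circ-\pi q}_t\le C\bar\alpha_t+\ee_t$. Applying \eqref{eq:ops} to the signal $\pi q$ produces $\pi S\pi^*$ and $\pi f$. So \eqref{eq:flip} and \eqref{eq:flat} give
\begin{align}\label{eq:fcomp}
\wn{f^\circ-\pi f^\flat}_t\le C\bar\alpha_t+\ee_t .
\end{align}
Now write
\[
M^\circ_t-\pi M_t\pi^*=\int_0^tdB^\circ\otimes(f^\circ-\pi f^\flat)+\Big(\int_0^tdB^\circ\otimes\pi f^\flat-\pi M^\flat_t\pi^*\Big)+\pi(M^\flat_t-M_t)\pi^* .
\]
The first term is controlled by \eqref{eq:iso} and \eqref{eq:fcomp}. The third is small by Step 1. In the second, a complete interval $\T_k$ contributes
\[
\sum_{A\in\mathcal A_k}\big(\xi^\circ_k(A)-\pi\xi_k(A)\big)\otimes\pi1_A ,
\]
where $\xi_k(A)$ is the coordinate indexed by $A$. Its Hilbert--Schmidt norm is at most $\|\xi^\circ_k-\pi\xi_k\|$. The last, incomplete interval contributes a small term by It\^o's isometry in each system. By \eqref{eq:small},
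\begin{align}\label{eq:Phicomp}
\|\Phi^\circ_t-\pi\Phi_t\pi^*\|_\op\le C\bar\alpha_t+\ee_t .
\end{align}

Next let $\psi=\pi_{(\cdot)}\varphi-\pi\varphi$. We claim that
\begin{align}\label{eq:kill}
\int_0^T\big(\|\Phi^\circ_s\psi_s\|^2+\|(\Phi^\circ_s)^*\psi_s\|^2\big)ds\le C\sqrt\delta .
\end{align}
Divide $[0,T]$ into $n'=\lceil\sqrt n\,\rceil$ equal intervals and freeze $\Phi^\circ$ at their left endpoints. By \eqref{eq:Phi}, freezing costs at most $C/n'$. For a fixed operator $\Theta$, we have $\int\|\Theta\psi_s\|^2ds\le\|\Theta\|_\HS^2\wn\psi^2$. By \eqref{eq:relabel}, the frozen terms sum to at most $Cn'\delta$. This proves \eqref{eq:kill}.

\medskip\noindent\emph{Step 5: comparison of the states and costs.} Apply $\pi$ to \eqref{eq:innov} and subtract from \eqref{eq:rep}:
\begin{align*}
X^\circ_t-\pi X_t={}&(X^\circ_0-\pi X_0)+(B^\circ_t-\pi B_t)+\int_0^t(b^\circ-\pi_{(s)}b)\,ds+\int_0^t(\pi_{(s)}b-\pi b)\,ds\\
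&+\int_0^t\Phi^\circ(q^\circ-\pi_{(s)}q)\,ds+\int_0^t\Phi^\circ(\pi_{(s)}q-\pi q)\,ds\\
&+\int_0^t(\Phi^\circ-\pi\Phi\pi^*)\pi q\,ds+\int_0^t\pi(\Phi-\widehat G)q\,ds .
\end{align*}
The first two terms are covered by \eqref{eq:small}. The six integrals are bounded, in order, by \eqref{eq:coef}, \eqref{eq:relabel}, \eqref{eq:coef} with \eqref{eq:Phi}, \eqref{eq:kill}, \eqref{eq:Phicomp}, and Lemma \ref{l:filter}. Thus $\alpha_t\le C\bar\alpha_t+\ee_t$. Gronwall's lemma gives $\alpha_t\le\ee_t$.

By \eqref{eq:coef}, the mean of $c^\circ_t$ is within $\ee_t$ of $\langle c_t,1\rangle$. For the network cost, consider
\[
\langle\ell^\circ_t,\Phi^\circ_tr^\circ_t\rangle,\qquad\langle\pi_{(t)}\ell_t,\Phi^\circ_t\pi_{(t)}r_t\rangle,\qquad\langle\pi\ell_t,\Phi^\circ_t\pi r_t\rangle,\qquad\langle\ell_t,\Phi_tr_t\rangle,\qquad\langle\ell_t,\widehat G_tr_t\rangle .
\]
The $\lambda$-integrals of consecutive terms differ by a small amount. This follows, in order, from \eqref{eq:coef}, \eqref{eq:kill}, \eqref{eq:Phicomp} and Lemma \ref{l:filter}. At $t=T$, the second and third terms are equal. So, for almost every outcome of the $N$-DM system,
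\[
V_\infty\le J_\infty(U^\circ)\le\int\big(\langle c_t,1\rangle+\langle\ell_t,\widehat G_tr_t\rangle+\ee_t\big)\lambda(dt).
\]
The right side is a random variable of the $N$-DM system that does not depend on the choice of couplings in Step 3. Taking its expectation gives $V_\infty\le J_N(\pmb\gamma)+C\delta^{1/4}+o(1)$. Let $N\to\infty$ and then $n\to\infty$. The policies were arbitrary, so the first claim follows. The gains entered only through \eqref{eq:innov} and Lemma \ref{l:filter}, so the proof also covers side information. \qed

\section{Proof of Theorem \ref{t:main}}\label{app:main}

Objects of \PIN\ again carry a superscript $\circ$. In this appendix, constants may depend on the control chosen in Step 1.

\medskip\noindent\emph{Step 1: a simple control.} Consider controls on a uniform grid of the form
\[
U^\circ_t=\Upsilon_k(\theta^\circ,X^\circ_0,B^\circ_{t_1},\dots,B^\circ_{t_k}),\qquad t\in\T_k,\quad0\le k\le n,
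\]
where $\T_n=\{T\}$ and each $\Upsilon_k$ is Borel and constant in its Brownian arguments on the cubes of a lattice. These controls are dense in $L^2(\lambda\otimes\mathbb P)$. To see this, approximate by adapted step processes, take conditional expectations on finer and finer grids and lattices, and apply a Borel nearest-point map onto $\mathbb U$. By Theorem \ref{t:wp}(i), one such control satisfies $J_\infty(U^\circ)\le V_\infty+\varepsilon$. Let $D^\circ$ be its drift, $m_t=\mathcal L(Z^\circ_t)$, and let $\kappa,R$ be its kernels.

\medskip\noindent\emph{Step 2: the rule.} DM$^i$ computes
\begin{align}
\widetilde D^i_t&=b_t(Z^i_t,m_t)+\int_0^t\kappa(t,s)\big(dX^i_s-\widetilde D^i_s\,ds\big)+\tau\int_0^tR(t,s)\,q_s(Z^i_s)\,ds,\label{eq:dec}\\
\widetilde B^i_t&=X^i_t-X^i_0-\int_0^t\widetilde D^i_s\,ds,\qquad U^i_t=\Upsilon_k(\theta^i,X^i_0,\widetilde B^i_{t_1},\dots,\widetilde B^i_{t_k})\quad(t\in\T_k).\nonumber
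\end{align}
Given the actions before $t_k$, \eqref{eq:dec} is a linear Volterra equation on $[0,t_k]$ with a bounded kernel. It has a unique square-integrable solution, which determines the action on $\T_k$. This defines the action for Wiener-almost every path, and we fix a Borel version. By Girsanov's theorem the choice of version does not matter. The resulting rule $\gamma$ does not depend on $i$ or $N$.

\medskip\noindent\emph{Step 3: coupling with independent copies.} Run \PN\ with this symmetric policy. Let $B$ be the innovation \eqref{eq:innov} and put $D=b+\widehat Gq$. The triples $(\theta^i,X^i_0,B^i)$ are independent copies of $(\theta^\circ,X^\circ_0,B^\circ)$. For $\chi\in\HH$, let $\overline\chi\in\HH_N$ be the vector of its values at these triples. We abbreviate $\overline{Z^\circ_t}$ to $\bar Z_t$, and similarly for the other processes. Put
\[
\beta_t=\E\|Z_t-\bar Z_t\|^2+\int_0^t\E\|Z_s-\bar Z_s\|^2ds .
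\]
By \eqref{eq:fq} and the law of large numbers, $(\Id+\int_0^t\bar q_s\otimes\bar q_s\,ds)\bar f_t-\bar q_t$ has mean squared norm at most $C/N$. With \eqref{eq:flip}, this gives $\E\|f_t-\bar f_t\|^2\le C\beta_t+C/N$. Let $\bar M_t=\int_0^tdB_s\otimes\bar f_s$ and $\bar\Phi_t=\Lambda(\bar M_t)$. By Lemmas \ref{l:filter} and \ref{l:iso},
\begin{align}\label{eq:up1}
\E\|\widehat G_t-\bar\Phi_t\|_\HS^2\le C\beta_t+o(1).
\end{align}

For bounded $\chi\in\HH$,
\[
(\bar\Phi_t\overline\chi)^i=\frac1N\sum_j\overline\chi^{\,j}\Big(\int_0^t\bar f^j_s\cdot dB^i_s+\tau\int_0^t\bar f^i_s\cdot dB^j_s\Big).
\]
Given the $i$th triple, the terms with $j\ne i$ are i.i.d. By the definition of $M^\circ$ and \eqref{eq:adj}, their mean is the $i$th entry of $\overline{\Phi^\circ_t\chi}$. All terms have bounded second moments, so
\begin{align}\label{eq:up2}
\E\|\bar\Phi_t\overline\chi-\overline{\Phi^\circ_t\chi}\|^2\le C\|\chi\|_\infty^2/N .
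\end{align}
For $h=q$ or $h=r$, Lemma \ref{l:iso} and the boundedness of $h$ give $\E\|\bar\Phi_t(h_t-\bar h_t)\|^2\le C\beta_t+o(1)$. Combining this with \eqref{eq:up1} and \eqref{eq:up2}, we get
\begin{align}\label{eq:up3}
\E\|\widehat G_th_t-\overline{\Phi^\circ_th^\circ_t}\|^2\le C\beta_t+o(1),\qquad h=q,r .
\end{align}
The empirical measure of $\bar Z_t$ converges to $m_t$ in mean squared $\mathcal W_2$, boundedly in $t$. Hence
\begin{align}\label{eq:up4}
\E\|h_t-\bar h_t\|^2\le C\beta_t+o(1),\qquad h=b,c,
\end{align}
where the error is bounded and tends to zero for each $t$.

\medskip\noindent\emph{Step 4: the DMs recover their innovations.} Put $\rho(t)=\int_0^t\E\|U_s-\bar U_s\|^2ds$. Since $X_t-\bar X_t=\int_0^t(D_s-\bar D_s)ds$, the bounds \eqref{eq:up3}--\eqref{eq:up4} and Gronwall's lemma give
\[
\sup_{s\le t}\E\|X_s-\bar X_s\|^2+\int_0^t\E\|D_s-\bar D_s\|^2ds\le C\rho(t)+o(1).
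\]
By \eqref{eq:kern} and \eqref{eq:dec},
\[
\widetilde D^i_t-\bar D^i_t=b_t(Z^i_t,m_t)-b_t(\bar Z^i_t,m_t)+\int_0^t\kappa(t,s)(D^i_s-\widetilde D^i_s)\,ds+\tau\int_0^tR(t,s)(q^i_s-\bar q^i_s)\,ds .
\]
Also $\widetilde B_t-B_t=\int_0^t(D_s-\widetilde D_s)ds$. Another application of Gronwall's lemma yields
\[
\sup_{s\le t}\E\|\widetilde B_s-B_s\|^2\le C\rho(t)+o(1).
\]

Suppose $\rho(t_k)\to0$, which is trivial for $k=0$. By exchangeability, $\widetilde B^1_{t_l}-B^1_{t_l}\to0$ in $L^2$ for $l\le k$. The law of $(B^1_{t_1},\dots,B^1_{t_k})$ does not depend on $N$ and gives no mass to the boundaries of the lattice cubes. So $\mathbb P(U^1_{t_k}\ne\bar U^1_{t_k})\to0$. If $k<n$, it follows that $\rho(t_{k+1})\to0$.

By induction, $\beta_t\to0$ for every $t\in[0,T]$. Then \eqref{eq:up3} and \eqref{eq:up4} give $J_N(\gamma,\dots,\gamma)\to J_\infty(U^\circ)\le V_\infty+\varepsilon$. The equality of the limits follows from Theorem \ref{t:low} and $V^{\sf cen}_N\le V^{\sf dec}_N\le V^{\sf sym}_N$. \qed

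\section{Proof of Theorem \ref{t:ex}}\label{app:ex}

\noindent\emph{Part (iii).} The variables $g_{ij}+g_{ji}$, $i<j$, are independent centered Gaussians of variance $2(1+\tau)$. The claim follows from the definition of $\mathsf P_*$.

\medskip\noindent\emph{Part (i).} In \PIN, the reward is $\langle\sigma,\Phi_T\sigma\rangle=(1+\tau)\langle\sigma,M_T\sigma\rangle$. Since $q=u$, the operator $M_T$ is determined by the control and does not involve $\tau$. Theorem \ref{t:main} gives the convergence, with $v(T)=\sup\langle\sigma,M_T\sigma\rangle\ge0$. Comparison with part (iii) at $\tau=1$ gives $v(T)\le\mathsf P_*$.

For the lower bound we use two results. By \cite{AC17},
\[
\mathsf P_*=\min_{\varkappa}\Big\{\Psi(0,0)-\frac12\int_0^1t\varkappa(t)\,dt\Big\},\qquad\partial_t\Psi+\tfrac12\big(\Psi_{xx}+\varkappa\Psi_x^2\big)=0,\quad\Psi(1,x)=|x|,
\]
where $\varkappa$ ranges over nonnegative, nondecreasing, integrable functions on $[0,1)$. For the minimizer, let $Y$ be the strong solution of $dY_t=\varkappa(t)\Psi_x(t,Y_t)dt+d\beta_t$ with $Y_0=0$, where $\beta$ is a Brownian motion. Then $\mathsf m_t=\Psi_x(t,Y_t)$ is a martingale with values in $[-1,1]$. By \cite[Theorem 1.3 and Proposition 3.2]{Che26}, $\E\,\mathsf m_t^2=t$ for every $t\in[0,1)$.

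It follows that $\sigma=\lim_{t\uparrow1}\mathsf m_t$ takes the values $\pm1$. Since $\Psi(t,\cdot)$ is convex and tends to $|\cdot|$, we have $\sigma Y_1=|Y_1|$. It\^o's formula and the equation for $Y$ give, respectively,
\[
\E|Y_1|=\Psi(0,0)+\frac12\int_0^1t\varkappa(t)\,dt,\qquad\E[\sigma Y_1]=\int_0^1t\varkappa(t)\,dt+\E[\sigma\beta_1].
\]
Hence $\E[\sigma\beta_1]=\mathsf P_*$.

Divide $[0,T]$ into $n$ blocks of length $L=T/n$. Put $\epsilon=1/(2\sqrt n)$ and $w^2=\epsilon^2L/(1+\epsilon^2L)$. The variables
\[
\zeta_k=\frac1w\int_0^L\frac{\epsilon}{1+\epsilon^2s}\,dB_{(k-1)L+s},\qquad k=1,\dots,n,
\]
are independent standard Gaussians. Construct $\beta$ with increments $\beta_{k/n}-\beta_{(k-1)/n}=\zeta_k/\sqrt n$, filling in with Brownian bridges generated from the seed. Set
\[
e_1=1,\qquad e_k=\sqrt n\,\big(\mathsf m_{(k-1)/n}-\mathsf m_{(k-2)/n}\big)\quad(2\le k\le n).
\]
These variables are orthonormal and bounded by $1/\epsilon$, and $e_k$ is known at the start of block $k$. Also $\langle\sigma,e_1\rangle=0$, and $\langle\sigma,e_k\rangle=n^{-1/2}$ for $k\ge2$.

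Use the signal $u=\epsilon e_k$ in block $k$. By orthonormality, $f_{(k-1)L+s}=\epsilon e_k/(1+\epsilon^2s)$. Therefore
\[
M_T\sigma=w\sum_k\langle\sigma,e_k\rangle\zeta_k=w\,(\beta_1-\beta_{1/n}).
\]
We have $\E[\sigma\beta_{1/n}]=\E[\mathsf m_{1/n}\beta_{1/n}]\le1/n$ and $w\ge1-2n^2/T$. So $v(T)\ge\mathsf P_*-1/n-2n^2/T$. For $T\ge1$, take $n=\lceil T^{1/3}\rceil$. For $T<1$, the stated bound is negative and holds trivially.

\medskip\noindent\emph{Part (ii).} Here the whole process $f$ is $\F_0$-measurable, and so is $Q=\int_0^Tf_s\otimes f_s\,ds$. We have $\|Q\|_\op\le1$ and $\|Q\|_\HS\le T$. Thus $QM_T=\int_0^T(Q\,dB_s)\otimes f_s$ satisfies $\E\|QM_T\|_\HS^2\le C/N$. By Lemma \ref{l:iso}, $\E\|M_T^*M_T-Q\|_\HS^2\le C/N$. Hence, in probability,
\[
\|M_T\|_\op\le1+o(1),\qquad\|M_T^2\|_\op^2=\|M_T^*(M_T^*M_T)M_T\|_\op\to0 .
\]
Kittaneh's inequality \cite{Kit03} states that $|\langle\chi,A\chi\rangle|\le\frac12(\|A\|_\op+\|A^2\|_\op^{1/2})$ for every bounded operator $A$ and unit vector $\chi$. Since $\|M_T\|_\op$ is bounded in $L^2$, we get $\limsup_N\E\langle\sigma,M_T\sigma\rangle\le\frac12$. By Lemma \ref{l:filter}, the reward equals $(1+\tau)\E\langle\sigma,M_T\sigma\rangle+o(1)$. \qed

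\end{document}
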